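# Should Fast Users Cache the Most Popular Files? Optimal Whole-File D2D Caching under Product-Form Contact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of mobility-aware device-to-device (D2D) caching have suggested that very slow and very fast users should both cache the most popular files. In this paper, we ask whether optimal placements obey this rule. We study the many-user limit of the Poisson inter-contact model. Files have equal sizes and distinct popularities and are cached whole, speeds are bounded and continuously distributed, and two users meet at a rate proportional to the product of their speeds. We first prove that every optimal placement is nested in speed, with less popular files on the inside. We then show that the rule nevertheless fails for fast users. If each cache holds one file, the most popular file is cached exactly by the users below a threshold speed, whatever the popularities and the deadline. For any fixed cache size $C$, we find a phase transition under uniform speeds and Zipf popularity with exponent $\gamma<2$, as the library grows in proportion to the number of contacts per deadline. If $\gamma>2/3$, the fastest users cache exactly the files ranked $C+1,\dots,2C$. If $\gamma<2/3$, they cache nothing from a top constant fraction of the library.

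## I. Introduction

A file cached at a mobile device serves both its owner and the users whom the owner meets. A slow user mostly serves itself, while a fast user mostly serves others. Thus, a good D2D caching strategy should assign different files to users with different speeds.

Wang, Zhang, Song and Letaief [1] formulated this placement problem under the inter-contact model, proved it NP-hard, and gave a greedy $\frac12$-approximation. In the greedy solutions they observed a U-shaped pattern: slow and fast users favored the most popular files, and the users in between favored less popular ones. The pattern is attractive as a design rule because it needs only one number per user. In this paper, we determine which parts of it hold for *optimal* placements when that number fully describes a user's mobility.

### A. Related Works

Later work on the model of [1] has treated random contact durations [2] and delivery costs [3]. In [2], an approximation of the offloading ratio was shown to increase when all users speed up together. Song and Choi [4] optimized the cache of one typical user among fast neighbors. These results do not describe how files should be divided among users of different speeds.

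For opportunistic networks with homogeneous mobility, optimal replication levels were found in [5], [6], and unequal encounter rates were proposed as future work in [6]. Ioannidis *et al.* [7] gave a distributed mechanism that maximizes social welfare in a heterogeneous network by ranking items according to their marginal value. Our Lemma 2 is a first-order condition of the same kind. The closest conclusion to ours is that of Khan *et al.* [8]. On static grids and trees, they showed that placing popular content at the least central nodes typically beats two standard heuristics. To our knowledge, the rule of [1] has been neither proved nor disproved for optimal placements.

Nested assignments are known in clustering [9] and in matching theory [10], and Theorem 1 has that form. The square-root allocation appearing in Appendix D is familiar from [11].

### B. Contributions

All results concern the many-user limit with whole-file caching and product-form contact rates. They apply to every optimal placement.

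- For any cache size, we prove that a more popular file can surround a less popular one in speed, but cannot be surrounded by it. If speeds extend down to zero, the slowest users cache the most popular files.
- For unit caches, we prove that the most popular file is cached exactly below a threshold speed. Hence the fastest users cache it only if everybody does. The problem is nonconvex, and the proof uses a global exchange along a chain of files.
- For any fixed cache size, uniform speeds and a growing Zipf library with exponent below $2$, we identify two regimes for the fastest users. When the library size is proportional to the number of contacts per deadline, the regimes are separated by the exponent $2/3$.

### C. Organization

Section II presents the model. Section III derives the nested structure and the threshold result, and Section IV establishes the phase transition. Section V concludes the paper. Longer proofs are given in the Appendix.

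## II. System Model and Problem Formulation

### A. User Mobility Model

There are $N_u$ users. As in [1], the contacts of users $i$ and $j$ form a Poisson process of rate $\lambda_{i,j}$, independently across pairs, and each request has deadline $T^d$. User $i$ has a *speed* $v_i\in[a,b]$, where $0\le a<b<\infty$, and

$$\lambda_{i,j}T^d=\frac{\tau v_iv_j}{N_u},\qquad i\ne j. \tag{1}$$

The parameter $\tau>0$ is proportional to the deadline. This product form is the standard way to build a network from per-user rates [12]. A user's total contact rate is asymptotically proportional to its speed, so we identify the two notions, as is done in [1].

As $N_u\to\infty$, the empirical distribution of the speeds is assumed to converge weakly to an atomless distribution $\rho$ with support $[a,b]$.

### B. Caching Strategy and File Delivery Model

The library has $F$ files of equal size, with popularities $p_1>\dots>p_F>0$. The normalization of the $p_f$ is immaterial. Each user caches $C<F$ whole files, and one contact suffices to deliver a file. This is the case $K_f=1$, $B_{i,j}\ge1$ of [1]. A request is *missed* if the file is neither in the requester's cache nor in the cache of a user met before the deadline. Leaving cache space empty is never optimal.

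### C. Problem Formulation

Let $x_{j,f}\in\{0,1\}$ indicate that user $j$ caches file $f$. By (1), a user $i$ without file $f$ misses it with probability $\exp(-v_i\frac{\tau}{N_u}\sum_jv_jx_{j,f})$.

In the limit, a *placement* is a measurable map $x:[a,b]\to[0,1]^F$ with $\sum_fx_f(v)=C$. Here $x_f(v)$ is the fraction of users of speed $v$ that cache $f$. Define

$$d\nu(v)=\tau v\,d\rho(v),\qquad m_f=\int x_f\,d\nu,\qquad e_f(v)=p_fe^{-vm_f}.$$

We call $m_f$ the *availability* of file $f$, and the $\nu$-measure of a set of users its *mass*. Maximizing the data offloading ratio is equivalent to

$$\min_x\ L(x)=\int\ell(v)\,d\rho(v),\qquad \ell(v)=\sum_f\bigl(1-x_f(v)\bigr)e_f(v). \tag{2}$$

Lemma 3 below connects (2) with the finite integer problem.

## III. Structure of the Optimal Caching Placement

In this section, we first show that optimal placements follow a priority rule. We then derive the nested structure and locate the most popular file.

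### A. Priority Values

**Lemma 1.** *Let $p\ge\tilde p>0$ and $m,\tilde m\ge0$, with $(p,m)\ne(\tilde p,\tilde m)$. For $v>0$, put $\Delta(v)=(pe^{-vm}-\tilde pe^{-v\tilde m})/v$.*

1. *There is $t\in[0,\infty]$ such that $\Delta$ strictly decreases on $(0,t)$ and strictly increases on $(t,\infty)$.*
2. *If $u<v$ and $\Delta(u)\le\Delta(v)$, then $\Delta<0$ on $[u,\infty)$.*
3. *If $v\ge w$, then $\Delta(v)\le\max\{\Delta(w),0\}$. If $v<w$ and $\Delta(w)\ge0$, then $\Delta(v)>\Delta(w)$.*

*Proof.* The function $\psi(z)=(1+z)e^{-z}$ is strictly decreasing for $z\ge0$, and

$$v^2\Delta'(v)=\tilde p\,\psi(v\tilde m)-p\,\psi(vm). \tag{3}$$

If $m\le\tilde m$, this is negative and $t=\infty$. If $m>\tilde m$, the ratio $\psi(vm)/\psi(v\tilde m)$ strictly decreases from $1$ to $0$, since its logarithmic derivative is

$$\frac{v\tilde m^2}{1+v\tilde m}-\frac{vm^2}{1+vm}<0.$$

This proves part 1. As $\Delta$ tends to $0$ at infinity, it is negative on $(t,\infty)$. In part 2 we must have $v>t$, so $\Delta(u)\le\Delta(v)<0$, and part 1 gives the claim. Part 3 follows from part 2. ∎

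For a given placement, define the *priority value* of file $f$ at speed $v>0$ as

$$G_f(v)=\frac{e_f(v)}{v}+\beta_f,\qquad \beta_f=\int(1-x_f)e_f\,d\nu .$$

The first term measures the benefit to the owner, and the second the benefit to others.

**Lemma 2.** *Problem (2) has an optimal solution. In every optimal solution, the priority values are distinct except at finitely many speeds, and almost every user caches the $C$ files of highest priority.*

*Proof.* The set of placements is weak-$*$ compact in $L^\infty(\rho)^F$. Along a weak-$*$ convergent sequence, each $m_f$ converges, so each $e_f$ converges uniformly. Thus $L$ is continuous and attains its minimum.

The derivative of $L$ at $x$ in the direction of a placement $x'$ is

$$-\int v\sum_f\bigl(x'_f(v)-x_f(v)\bigr)G_f(v)\,d\rho(v).$$

At an optimum this is nonnegative for all $x'$, so $x(v)$ maximizes $\sum_fx_fG_f(v)$ for almost every $v$. By Lemma 1, $G_f-G_h$ has at most two zeros when $f\ne h$. ∎

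We identify an optimal placement with the resulting step function and discard the finitely many speeds with ties. Let $S_f$ be the set of speeds that cache $f$. The *slowest users* and the *fastest users* are those in the first and last intervals on which the cache content is constant.

**Lemma 3.** *Fix $\tau$, $\rho$, $C$ and the library, and choose an optimal integer placement for each $N_u$. Every subsequence has a further subsequence along which all but $o(N_u)$ users follow one fixed optimal solution of (2).*

*Proof.* See Appendix A. ∎

### B. Nested Structure

**Theorem 1.** *In an optimal placement, let $f<h$. There are no speeds $u<v<u'$ with $u,u'\in S_h\setminus S_f$ and $v\in S_f\setminus S_h$. Moreover, if $a=0$, the slowest users cache files $1,\dots,C$.*

*Proof.* Otherwise $G_f-G_h$ would be negative at $u$ and $u'$ and positive at $v$, contrary to part 1 of Lemma 1. The second claim holds because $vG_f(v)\to p_f$ as $v\to0$. ∎

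Part 2 of Lemma 1 gives a related fact that we will use twice. For $f<h$,

$$u<v,\quad u\in S_h\setminus S_f,\quad v\in S_f\setminus S_h\quad\Longrightarrow\quad e_h>e_f\ \text{ on }[u,\infty). \tag{4}$$

### C. Placement of the Most Popular File

Theorem 1 permits the pattern $1,2,\dots,2,1$ suggested by [1]. The next theorem shows that this pattern is never optimal.

**Theorem 2.** *Let $C=1$. For every optimal placement there is $w\in(a,b]$ such that $S_1=[a,w]$ up to a null set. Moreover, $e_1(v)\ge e_k(v)$ for all files $k$ and all $v\le w$.*

*Proof.* See Appendix B. ∎

The second statement says that every holder of file 1 would also choose it selfishly. Thus, an optimal placement never asks a user to give up a file it prefers in order to carry the most popular one.

The idea of the proof is to give file 1 to all users below a threshold. Its remaining requesters are then fast, so its availability can be lowered and the freed capacity passed to other files. The main difficulty is to pay for the users who are hurt by this change.

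## IV. A Phase Transition for the Fastest Users

In this section, we determine what the fastest users cache instead. Let $\rho$ be uniform on $[0,1]$, so that an average user has $\tau/4$ contacts per deadline. Let $p_f=f^{-\gamma}$ with $0<\gamma<2$. We fix $C$, $\gamma$ and $\kappa>0$, and consider problem (2) as $F\to\infty$ with $F\le\kappa\tau$. Define

$$M=\tau F^{\gamma/2-1},\qquad R=\frac{M^3}{\tau}=\tau^2F^{3\gamma/2-3}.$$

Then $M\to\infty$ and $M=o(\tau)$. The symbols $c,c'$ denote positive constants that depend only on $C,\gamma,\kappa$ and may change from line to line.

### A. Availability of the Files

**Lemma 4.** *If $F\ge6C$, every optimal placement satisfies $m_h\le cMh^{-\gamma/2}$ for all $h$.*

*Proof.* See Appendix C. ∎

Since $\rho(S_h)\le\sqrt{2m_h/\tau}$, each file is cached by a vanishing fraction of the users.

The lemma also explains the parameter $R$. A file of availability $M$ is missed mainly by users with speeds of order $1/M$, whose mass is of order $\tau/M^2$. Thus $R$ compares the availability that a leading file needs with the availability that these slow users can supply.

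### B. The Two Regimes

**Theorem 3.** *Under the assumptions of this section, the following hold for every optimal placement once $F$ is sufficiently large.*

1. *If $R/\log^2F\to\infty$, the fastest users cache exactly the files $C+1,\dots,2C$.*
2. *If $\gamma<2/3$, every file cached by the fastest users has rank at least $cR^{-2/(2-3\gamma)}$.*

*In particular, let $F=\Theta(\tau)$, so that $R=\Theta(F^{3\gamma/2-1})$. The fastest users cache files $C+1,\dots,2C$ if $2/3<\gamma<2$, and only files of rank $\Theta(F)$ if $0<\gamma<2/3$.*

*Proof.* Part 1 is proved in Appendix D. For part 2, let the fastest users cache $f$, and put $u_0=\min\{1,(\gamma\log2)/m_f\}$.

We claim that every user with speed $u<u_0$ caches a file of rank at most $2f$. If it does not cache $f$, it caches some file $h$ that the fastest users lack. If $h>2f$, then (4) gives $e^{um_f}>p_f/p_h>2^\gamma$, contradicting $u<u_0$.

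By the claim and Lemma 4,

$$\frac{\tau u_0^2}{2}\le\sum_{h\le 2f}m_h\le cMf^{1-\gamma/2}.$$

Lemma 4 and $f^{\gamma/2}/M\le F/\tau\le\kappa$ also give $u_0\ge c'f^{\gamma/2}/M$. Combining the two bounds yields $f^{1-3\gamma/2}\ge c/R$. ∎

In the first regime, a corrected U-shape holds. The slowest users cache the top $C$ files, the fastest users cache the *next* $C$ files, and all but a vanishing fraction of the users cache none of these. For $F=\Theta(\tau)$ and $\gamma<2/3$, the fastest users avoid the head of the library altogether.

These results do not conflict with the data in [1]. That experiment used 15 users, independent Gamma contact rates, coded files and greedy placements. It also measured the share of a group of popular files large enough to fill about two caches, so it does not separate the two leading tiers.

Some assumption on the contacts is necessary. Suppose that one user meets everybody with probability one. Its files are never missed, so exchanging file labels shows that some optimal placement gives it the top $C$ files.

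## V. Conclusions

In this paper, we examined the rule that slow and fast users should cache the most popular files, for whole-file caching in the many-user limit with product-form contact rates. Optimal placements are nested, and users with speeds near zero follow the rule. With unit caches, the fastest users follow it only if everybody does. With uniform speeds and a Zipf library growing in proportion to the number of contacts, their caches change abruptly at exponent $2/3$.

We have not determined whether Theorem 2 extends to $C>1$, or what happens at the critical exponent. Coded files and contact rates without product form also remain open.

## Appendix

### A. Proof of Lemma 3

Let $\rho_{N_u}$ be the empirical speed distribution, and put $\mu_f=N_u^{-1}\sum_jx_{j,f}\delta_{v_j}$. The finite objective is exactly

$$\sum_fp_f\int\exp\Bigl(-v\tau\int u\,d\mu_f(u)\Bigr)\,d(\rho_{N_u}-\mu_f)(v).$$

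This is continuous under weak convergence of the measures. Along a subsequence, each $\mu_f$ converges weakly to $x_f\rho$ for some placement $x$, and the objective converges to $L(x)$.

Applying an optimal step function from Lemma 2 to the finite networks gives objective values that converge to $\min L$. Hence $x$ is optimal, and is itself a step function. The boundary of its set $S_f$ is $\rho$-null, so $\mu_f([a,b]\setminus S_f)\to0$ for every $f$. Since each user caches exactly $C$ files, the claim follows.

### B. Proof of Theorem 2

Fix an optimal placement. We have $m_1>0$, since otherwise exchanging the labels of file 1 and a cached file would strictly reduce $L$.

*1) The threshold.* Define

$$q(w)=\min_k\Bigl\{m_k+\frac1w\log\frac{p_1}{p_k}\Bigr\}.$$

This function is continuous, positive, nonincreasing and at most $m_1$. The mass $\nu([a,w])$ increases continuously from $0$ to a value of at least $m_1$. Thus there is $w\in(a,b]$ with $\nu([a,w])=q(w)$.

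Call a user *slow* if $v<w$, and *fast* otherwise. Put $E_k=e_k(w)$, and note that $\max_kE_k=p_1e^{-wq(w)}$. We will use the identity

$$e_k(v)=p_k^{\,1-v/w}E_k^{\,v/w}. \tag{5}$$

It suffices to prove that $E_1=\max_kE_k$. Indeed, (5) then gives $e_1\ge e_k$ for $v\le w$, and we also have $\nu([a,w])=m_1$. If $S_1$ differed from $[a,w]$, some slow user would cache a file $k\ne1$ and some fast user would cache file 1. By (4), we would get $E_k>E_1$, a contradiction.

Suppose, therefore, that $E_1<\max_kE_k$. We will construct a strictly better placement, whose quantities carry a prime.

*2) New availabilities.* Let $k_1=1$, and let $k_{j+1}$ be the smallest index $k$ with $E_k>E_{k_j}$. This gives *record files* $k_1<\dots<k_r$, with $r\ge2$ and $E_{k_r}=\max_kE_k$. Set

$$m'_1=m_{k_r}+\frac1w\log\frac{p_1}{p_{k_r}}=\nu([a,w]),\qquad m'_{k_j}=m_{k_{j-1}}-\frac1w\log\frac{p_{k_{j-1}}}{p_{k_j}}\quad(2\le j\le r), \tag{6}$$

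and $m'_k=m_k$ for all other files. The total availability is unchanged, and the values at $w$ are shifted cyclically:

$$E'_1=E_{k_r},\qquad E'_{k_j}=E_{k_{j-1}}\quad(2\le j\le r).$$

In particular, $m'_{k_j}>m_{k_j}$ for $j\ge2$.

For $v\ge w$, both factors in (5) are nondecreasing along the record files. The rearrangement inequality therefore gives

$$\sum_ke'_k(v)\le\sum_ke_k(v)\qquad(v\ge w). \tag{7}$$

*3) New placement.* Let $s_k=\nu(S_k\cap[a,w])$. All slow users now cache file 1. Fast users holding a non-record file keep it. Fast users holding a record file are called *movers*, and they fill the following *vacancies*:

- mass $m'_{k_j}$ of file $k_j$, for each $j\ge2$;
- mass $s_k$ of each non-record file $k$.

By (6), the movers and the vacancies have equal total mass. Any matching between them realizes the availabilities $m'$.

Give a mover holding $k$ the *height* $E_k$, and give a vacancy for $k$ the height $E'_k$. Match the two masses in decreasing order of height, splitting fractionally where needed. Among vacancies of equal height, larger indices come first.

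We claim that no mover receives a file of smaller index than its old one. This is trivial for holders of file 1. For $j\ge2$, the vacancies up to and including those for $k_j$ all have index at least $k_j$, by the definition of the records. Their mass is at least

$$\sum_{t\ge j}m'_{k_t}\ge\sum_{t\ge j}m_{k_t}.$$

Hence they absorb all movers holding $k_j,\dots,k_r$, which proves the claim.

*4) Cost to the fast users.* By (7), a fast user that is not a mover has $\ell'(v)\le\ell(v)$. For a mover passing from $k$ to $k'\ge k$, (7) and part 3 of Lemma 1 give

$$\frac{\ell'(v)-\ell(v)}{v}\le\frac{e_k(v)-e'_{k'}(v)}{v}\le\frac{(E_k-E'_{k'})^+}{w}. \tag{8}$$

The last inequality is trivial if the two exponentials coincide.

Let $A(y)$ and $A'(y)$ be the masses of the movers and of the vacancies with height above $y$. Under our matching, the movers with $E_k>y\ge E'_{k'}$ have mass $(A(y)-A'(y))^+$. For $y\ge E_{k_r}$, this is zero. For $E_{k_{j-1}}\le y<E_{k_j}$, with the convention $E_{k_0}=0$, we have

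$$A(y)=\sum_{t\ge j}(m_{k_t}-s_{k_t}),\qquad A'(y)=\sum_{t>j}m'_{k_t}+\sum_{\substack{k\text{ non-record}\\E_k>y}}s_k .$$

Substituting (6) and telescoping gives

$$A(y)-A'(y)=m_{k_r}+\frac1w\log\frac{p_{k_j}}{p_{k_r}}-\sum_{k:E_k>y}s_k\ \le\ m'_1-\sum_{k:E_k>y}s_k=\sum_{k:E_k\le y}s_k .$$

Integrating over $0\le y<E_{k_r}$ and using (8), we obtain

$$\int_{\rm fast}\frac{\ell'-\ell}{v}\,d\nu\le\frac1w\sum_ks_k(E_{k_r}-E_k). \tag{9}$$

*5) Gain of the slow users.* Consider a slow user that held $k$, and let $k_i$ be the last record with $k_i\le k$. Then $p_{k_i}\ge p_k$ and $E_{k_i}\ge E_k$. At this user's speed,

$$\ell-\ell'=(e_{k_i}-e_k)+\sum_{j=2}^{i}(e_{k_{j-1}}-e'_{k_j})+\sum_{j=i+1}^{r}(e_{k_j}-e'_{k_j}).$$

In each bracket, the first exponential has a prefactor at least as large as that of the second, and the difference is nonnegative at $w$. None of the $r-1\ge1$ brackets in the two sums vanishes identically. The values of all the brackets at $w$ add up to $E_{k_r}-E_k$. Part 3 of Lemma 1 thus gives

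$$\frac{\ell(v)-\ell'(v)}{v}>\frac{E_{k_r}-E_k}{w}.$$

The slow users have positive mass, so their total gain strictly exceeds the right side of (9). Since $\tau L=\int(\ell/v)\,d\nu$, the new placement is strictly better. This contradiction completes the proof.

### C. Proof of Lemma 4

Define

$$\Phi(m)=\int_0^1e^{-vm}\,dv,\qquad D(m)=-\Phi'(m)=\int_0^1ve^{-vm}\,dv.$$

The function $D$ is decreasing, while $m^2D(m)=\int_0^mse^{-s}ds$ increases to $1$. Put $m^\circ=C\tau/F\ge C/\kappa$. Then

$$p_FD(m^\circ)\ge cF^{2-\gamma}/\tau^2=c/M^2. \tag{10}$$

Since $\sum_fm_f=C\tau/2$, at least $F/2$ files have $m_f\le m^\circ$. Since $\sum_fx_f=C$, at most $2C$ files have $\int_0^1x_fve^{-vm^\circ}dv>D(m^\circ)/2$. Hence at least $F/2-2C\ge C$ files satisfy

$$\beta_f\ge\tfrac12\tau p_FD(m^\circ)\ge c\tau/M^2.$$

By Lemma 2, $G_h(v)\ge c\tau/M^2$ for every $h$ and every $v\in S_h$.

Let $m_h>0$ and $v=\sup S_h$, so that $m_h\le\tau v^2/2$. By continuity and $e^{-z}\le1/z$,

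$$\frac{c\tau}{M^2}\le G_h(v)\le\frac{p_h}{v^2m_h}+\tau p_hD(m_h)\le\frac{3\tau p_h}{2m_h^2}.$$

The lemma follows.

### D. Proof of Part 1 of Theorem 3

We compare (2) with a convex problem in which the top $C$ files are served for free. The two optimal values turn out to be close enough to determine the largest availabilities.

*1) The convex problem.* Let

$$V=\min\Bigl\{\sum_{f>C}p_f\Phi(z_f):\ z_f\ge0,\ \sum_{f>C}z_f=C\tau/2\Bigr\}.$$

Let $z$ be the minimizer, and write its Lagrange multiplier as $Q^{-2}$. Then $p_fD(z_f)\le Q^{-2}$, with equality when $z_f>0$.

It follows that $z_f\le Q\sqrt{p_f}$, and summing over $f$ gives $Q\ge cM$. Some $f>C$ has $z_f\le m^\circ$, so (10) gives $Q\le c'M$. For each fixed $f>C$, we have $D(z_f)\to0$, and hence $z_f\to\infty$. Since $m^2D(m)\to1$,

$$z_f/Q\to\sqrt{p_f}. \tag{11}$$

*2) Upper bound.* Put $n=MR^{-1/6}$ and $w=\sqrt{2n/\tau}$. Then $w\to0$ and $wn=\sqrt2R^{1/4}$. Let the users below $w$ cache files $1,\dots,C$. Above $w$, set $x_f=0$ for $f\le C$ and $x_f=2z_f/\tau$ for $f>C$. This is feasible for large $F$, because $z_f\le Q=o(\tau)$.

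Each of the top $C$ files has availability $n$. Together they contribute at most $Ce^{-wn}/n=o(1/M)$ to $L$.

File $f>C$ has availability $(1-w^2)z_f$. By convexity of $\Phi$ and monotonicity of $m^2D(m)$,

$$p_f\bigl[\Phi((1-w^2)z_f)-\Phi(z_f)\bigr]\le\frac{w^2z_f\,p_fD(z_f)}{(1-w^2)^2}\le\frac{w^2z_f}{(1-w^2)^2Q^2}.$$

These terms sum to $O(n/Q^2)=o(1/M)$. Therefore

$$\min L\le V+o(1/Q). \tag{12}$$

*3) Lower bound.* Take an optimal placement, and sort its availabilities as $m_{(1)}\ge m_{(2)}\ge\cdots$. For a user of speed $v$, list the files it lacks as $f_1,\dots,f_{F-C}$, in decreasing order of availability. Put

$$\alpha_0=0,\qquad \alpha_j=e^{-vm_{(j)}},\qquad \ell_0(v)=\sum_{j=1}^{F-C}p_{C+j}\alpha_j,\qquad \sigma_j=\sum_{i=j}^{F-C}(p_{f_i}-p_{C+i}).$$

Summation by parts gives

$$\ell(v)-\ell_0(v)=\sum_jp_{f_j}\bigl(e^{-vm_{f_j}}-\alpha_j\bigr)+\sum_j(\alpha_j-\alpha_{j-1})\sigma_j. \tag{13}$$

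Every term on the right is nonnegative. For the first sum, this follows from $m_{f_j}\le m_{(j)}$. For the second, $\alpha_j$ is nondecreasing in $j$, and $\sigma_j=0$ if $\{f_i:i\ge j\}=\{C+j,\dots,F\}$. Otherwise,

$$\sigma_j\ge p_{C+j-1}-p_{C+j}>0. \tag{14}$$

Next, define

$$\Psi_j(m)=p_{C+j}\bigl[\Phi(m)-\Phi(z_{C+j})\bigr]+Q^{-2}(m-z_{C+j}).$$

This function is convex, nonnegative on $[0,\infty)$, and zero at $z_{C+j}$. Since $\sum_{j\le F-C}m_{(j)}\le C\tau/2$, we have

$$\int_0^1\ell_0\,dv\ge V+\sum_j\Psi_j(m_{(j)}).$$

Together with (12), this yields

$$\int_0^1(\ell-\ell_0)\,dv+\sum_j\Psi_j(m_{(j)})=o(1/Q). \tag{15}$$

*4) The most available files.* Fix $j$. By (11), for every $y>0$,

$$Q\Psi_j(Qy)\to \frac{p_{C+j}}{y}+y-2\sqrt{p_{C+j}}.$$

The limit is positive unless $y=\sqrt{p_{C+j}}$. Convexity and (15) then imply

$$m_{(j)}/Q\to\sqrt{p_{C+j}}. \tag{16}$$

By (15), there is also a speed $v\in[1/Q,2/Q]$ with $\ell(v)-\ell_0(v)=o(1)$. At this speed, (16) shows that $\alpha_j-\alpha_{j-1}$ is bounded away from zero for $j\le C+1$. Hence (13) and (14) force $\sigma_1=\dots=\sigma_{C+1}=0$ for large $F$. Thus $f_j=C+j$ for $j\le C$.

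The first sum in (13) now gives $m_{C+j}/Q\to\sqrt{p_{C+j}}$ for $j\le C$. Comparing with (16), files $C+1,\dots,2C$ have the $C$ largest availabilities, and every other file has availability at most $(\sqrt{p_{2C+1}}+o(1))Q$. Consequently,

$$m_f-m_h\ge cM\quad\text{and}\quad m_f\le c'M \tag{17}$$

for all $f\in\{C+1,\dots,2C\}$ and all $h$ outside this set.

*5) The fastest users.* Take such $f$ and $h$. By (17), $\nu(S_f\setminus S_h)\ge cM$. This set therefore contains a speed $u\ge c\sqrt{M/\tau}$, so $uM\ge c\sqrt R$. For all $v\ge u$,

$$\frac{p_h\psi(vm_h)}{p_f\psi(vm_f)}\ge F^{-\gamma}\,\frac{e^{cvM}}{1+c'vM}>1$$

once $F$ is large, because $\sqrt R/\log F\to\infty$. The bound is uniform in $h$.

By the derivative formula (3), which holds for either order of the popularities, $G_f-G_h$ is increasing on $[u,1]$. It is positive at $u$ by Lemma 2, and hence positive at speed $1$. Thus files $C+1,\dots,2C$ have the $C$ highest priorities near speed $1$, and the fastest users cache exactly these files.

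## References

[1] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility-aware caching in D2D networks," arXiv:1606.05282, 2016.

[2] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Exploiting mobility in cache-assisted D2D networks: Performance analysis and optimization," arXiv:1806.04069, 2018.

[3] T. Deng, G. Ahani, P. Fan, and D. Yuan, "Cost-optimal caching for D2D networks with user mobility: Modeling, analysis, and computational approaches," arXiv:1705.10728, 2017.

[4] J. Song and W. Choi, "Mobility-aware content placement for device-to-device caching systems," arXiv:2001.00442, 2020.

[5] J. Reich and A. Chaintreau, "The age of impatience: Optimal replication schemes for opportunistic networks," in *Proc. ACM CoNEXT*, 2009.

[6] T. Wang, P. Hui, S. Kulkarni, and P. Cuff, "Cooperative caching based on file popularity ranking in delay tolerant networks," arXiv:1409.7047, 2014.

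[7] S. Ioannidis, L. Massoulié, and A. Chaintreau, "Distributed caching over heterogeneous mobile networks," *Queueing Systems*, vol. 72, 2012.

[8] J. A. Khan, C. Westphal, J. J. Garcia-Luna-Aceves, and Y. Ghamri-Doudane, "Reversing the meaning of node connectivity for content placement in networks of caches," arXiv:1911.05203, 2019.

[9] E. Boros and F. K. Hwang, "Optimality of nested partitions and its application to cluster analysis," *SIAM J. Optim.*, vol. 6, 1996.

[10] A. Kolotilin, R. Corrao, and A. Wolitzky, "Persuasion and matching: Optimal productive transport," arXiv:2311.02889, 2023.

[11] E. Cohen and S. Shenker, "Replication strategies in unstructured peer-to-peer networks," in *Proc. ACM SIGCOMM*, 2002.

[12] F. Chung and L. Lu, "Connected components in random graphs with given expected degree sequences," *Ann. Combin.*, vol. 6, 2002.
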